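\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\V{\mathcal{V}}
\def\C{\mathcal{C}}
\def\E{\mathbb{E}}
\def\real{\mathbb{R}}
\newcommand{\sumin}{\sum_{\mathrm{in}}}
\newcommand{\sumout}{\sum_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Max-norm Clustering without a Balance Condition:\\ Sharp Noise Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the max-norm relaxation of correlation clustering exactly recovers $k$ clusters of arbitrary sizes if every node disagrees with less than a $1/(k+2+\min\{2,16/k\})$ fraction of every cluster. Recovery can fail at $1/(k+2)$, so the bound is optimal up to $O(k^{-3})$. This removes the balance condition from the guarantee of Jalali and Srebro, and corrects their constant. We also show that a tighter polynomial-size relaxation succeeds below $\min\{1/4,1/(r+2)\}$, where $r\le k$ is an effective number of clusters. For integer $r$, this is exactly the threshold of the combinatorial problem.
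\end{abstract}

\section{Introduction}
Correlation clustering \cite{BBC} asks for the partition of a data set that contradicts the observed similarities as little as possible. The input is a symmetric affinity matrix $A$ on a set $\V$ of $n$ nodes, with entries in $[0,1]$ and unit diagonal. A pair $(u,v)$ costs $1-A_{uv}$ if its nodes are put together and $A_{uv}$ if they are separated. The total cost is called the \emph{disagreement}. The number of clusters is not prescribed, and minimizing the disagreement is NP-hard.

Jalali and Srebro \cite{JS} proposed to relax the problem with the max-norm, and asked how much adversarial noise the relaxation tolerates. They measure noise by $D_{\max}$, the largest fraction of a true cluster with which a single node disagrees. For binary $A$ and $k$ true clusters of sizes $n_1,\dots,n_k$, their main theorem asserts exact recovery when
\begin{equation}\label{eq:JS}
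D_{\max}<\frac1{k+1}\quad\text{and}\quad
U:=\frac1k\sum_i\Big(\frac{n_i}{n_{\min}}\Big)^2\le\frac{(1-3D_{\max})^2}{(1+D_{\max})D_{\max}}.
\end{equation}
The second condition forces $D_{\max}\le 1/U$, so one small cluster can make the guarantee arbitrarily weak. We know of no later improvement in this noise model.

We show that no condition on the sizes is needed. The same relaxation is exact whenever
\[
D_{\max}<\frac{1}{k+2+\min\{2,\,16/k\}},
\]
and for any proportions between the cluster sizes it can fail at $D_{\max}=1/(k+2)$ (Section~\ref{sec:guarantee}). The failing examples also show that the guarantee \eqref{eq:JS} is false as stated for $k\ge4$ equal clusters. We then add $O(n^4)$ linear inequalities to the relaxation (Section~\ref{sec:tighter}). For equal clusters the resulting program has exactly the noise threshold of the combinatorial problem. For unequal clusters its threshold can be larger than that of the max-norm by a factor of order $k$.

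\subsection{Relationship to Other Convex Relaxations}
The max-norm relaxation refines the trace-norm relaxation of Jalali, Chen, Sanghavi and Xu \cite{JCSX}, whose worst-case guarantee also deteriorates with the smallest cluster. Both analyses construct a dual certificate, in the manner of sparse plus low-rank decomposition \cite{CSPW}. From that line of work we borrow two tools: bounding the spectral norm of a sparse matrix by its degrees, and projecting away from the row and column spaces of the true clustering matrix.

Our argument, however, works directly with a factorization of a competing solution. We center the factor vectors in each cluster and multiply them by the size of that cluster. After this change of scale the sizes drop out of the estimates. The sharp constant needs a further observation: a solution cannot take full advantage of the noise between clusters and of the noise inside clusters at the same time.

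The standard semidefinite relaxation of correlation clustering \cite{Swamy,CGW} is contained in the max-norm ball, so our guarantee applies to it too. Majmudar and Vavasis \cite{MV} give a deterministic exactness condition for it, in terms of the signed Laplacians of the clusters, in a model with no noise between clusters. Our first estimate inside a cluster is of the same type. The inequalities used in Section~\ref{sec:tighter} are due to Gr\"otschel and Wakabayashi \cite{GW}. Del Pia, Khajavirad and Kunisky \cite{DKK} prove deterministic recovery conditions for a linear relaxation of the related minimum bisection problem.

\subsection{Other Recovery Guarantees}
Most recovery results assume random or semi-random noise \cite{MS,CJSX,MMV}. In random models, small clusters are known not to obstruct the recovery of large ones \cite{ACX,ZC}. These results rely on the randomness and do not cover worst-case noise. On the combinatorial side, Abu-Khzam \cite{AK} solves cluster editing in polynomial time when clusters are required to be more than twice as large as the number of edits allowed at a node. In our model a node may have $nD_{\max}$ errors, so this corresponds to $D_{\max}$ of order $n_{\min}/n$.

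\section{Problem Setup}\label{sec:setup}
A clustering $\C$ is encoded by the matrix $K(\C)$, whose $(u,v)$ entry is $1$ if $u$ and $v$ share a cluster and $0$ otherwise. As in \cite{JS}, such matrices are called \emph{valid}. We use the convex objective
\[
f(K)=\sum_{u,v}\Big(A_{uv}\,|1-K_{uv}|+(1-A_{uv})\,|K_{uv}|\Big),
\]
which covers both objectives of \cite{JS}. If $A$ is binary, then $f(K)=\|A-K\|_1$ for every $K$. If $0\le K_{uv}\le1$ for all $u,v$, then $f(K)=\sum_{u,v}K_{uv}(1-2A_{uv})+\sum_{u,v}A_{uv}$ for every $A$. On valid matrices $f$ is the disagreement, so correlation clustering is the problem
\begin{equation}\label{eq:comb}
\min_K\ f(K)\quad\text{s.t.}\quad K\text{ is valid}.
\end{equation}

Fix a true clustering $\C^*=\{C_1,\dots,C_k\}$. Put $n_i=|C_i|$, $K^*=K(\C^*)$ and $B_{uv}=|A_{uv}-K^*_{uv}|$. The noise level of \cite{JS} is
\[
D_{\max}=\max_{u\in\V}\ \max_{1\le i\le k}\ \frac1{n_i}\sum_{v\in C_i}B_{uv}.
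\]
We say that a program \emph{recovers} $\C^*$ if $K^*$ is its unique minimizer. We also define the \emph{effective number of clusters}
\begin{equation}\label{eq:r}
r=\max_{\emptyset\ne J\subseteq\{1,\dots,k\}}\ \frac{\big(\sum_{i\in J}n_i\big)^2}{\sum_{i\in J}n_i^2}.
\end{equation}
The ratio for $J=\{1,\dots,k\}$ already appears in \cite[Lemma 1]{JS}. We have $1\le r\le k$, and $r=k$ exactly when the clusters have equal sizes.

\section{Max-Norm Relaxation}
The max-norm \cite{SRJ} of $K$ is the minimum of $\max_u|x_u|\cdot\max_v|y_v|$ over all representations $K_{uv}=x_u\cdot y_v$ by Euclidean vectors. Every valid matrix has max-norm $1$. Jalali and Srebro consider the constrained relaxation
\begin{equation}\label{eq:con}
\min_K\ f(K)\quad\text{s.t.}\quad\|K\|_{\max}\le1
\end{equation}
and its penalized form
\begin{equation}\label{eq:pen}
\min_K\ f(K)+\lambda\|K\|_{\max}.
\end{equation}
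Their parameter $\mu$ corresponds to $\lambda=\mu n^2/(1-\mu)$.

\subsection{Theoretical Guarantee}\label{sec:guarantee}
We first record what cannot be achieved. Part (a) of the following lemma limits the combinatorial program \eqref{eq:comb}, and hence every relaxation of it. Part (b) limits the max-norm relaxation.

\begin{lemma}\label{lem:limit}
Let $q$ be as specified below, and suppose that every $n_i$ is a multiple of $2q$.
\begin{itemize}
\item[(a)] For $q=\max\{4,\lfloor r\rfloor+2\}$, there are a binary $A$ with $D_{\max}=1/q$ and a valid $K\ne K^*$ such that $f(K)\le f(K^*)$.
\item[(b)] For $q=k+2$, there are a binary $A$ with $D_{\max}=1/q$ and a matrix $K=RR^T\ne K^*$, where $R$ is nonnegative with unit rows, such that $f(K)\le f(K^*)$.
\end{itemize}
In both cases, changing one symmetric pair of entries of $A$ gives $f(K)<f(K^*)$, with $D_{\max}\le1/q+1/n_{\min}$.
\end{lemma}

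Multiplying all sizes by $2q$ changes neither $k$ nor $r$, so the lemma covers all proportions between the clusters. The competing matrices have max-norm $1$, so they defeat both \eqref{eq:con} and \eqref{eq:pen}. Our main theorem nearly meets the limit in part (b). Let
\[
\theta_k=k+2+\min\Big\{2,\frac{16}k\Big\},\qquad
\Lambda=\sum_{i=1}^k\sum_{u,v\in C_i}(2A_{uv}-1).
\]

\begin{theorem}\label{thm:main}
Let $\C^*$ have $k$ clusters of arbitrary sizes, and let $A$ be an affinity matrix, binary or not, with $D_{\max}<1/\theta_k$. Then \eqref{eq:con} recovers $\C^*$. So does \eqref{eq:pen}, for every $\lambda$ with $\theta_kD_{\max}\Lambda<\lambda<\Lambda$.
\end{theorem}

\noindent{\bf Remark 1:} The gap between $1/\theta_k$ and the limit $1/(k+2)$ is less than $16/k^3$. We do not determine the threshold of \eqref{eq:con} inside this gap. Both bounds also hold for the positive semidefinite and completely positive relaxations of \cite{JS}, since these lie in the max-norm ball and contain $K^*$ and the matrix of Lemma~\ref{lem:limit}(b).

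\medskip
\noindent{\bf Remark 2:} The interval for $\lambda$ is not empty, because $\Lambda\ge(1-2D_{\max})\sum_in_i^2>0$. Its upper end cannot be raised, because $f(0)-f(K^*)=\Lambda$.

\subsection{Comparison to the Earlier Max-Norm Guarantee}
For unequal clusters, Theorem~\ref{thm:main} improves on \eqref{eq:JS} by an unbounded factor. With two clusters of size ratio $\rho$, condition \eqref{eq:JS} requires $D_{\max}\le2/(1+\rho^2)$, whereas $D_{\max}<1/6$ now suffices. With sizes $n_i=2^{i-1}n_1$, it requires $D_{\max}\le3k/(4^k-1)$, whereas $D_{\max}<1/(k+4)$ now suffices.

For equal clusters, \eqref{eq:JS} claims more than is true. Take $k\ge4$ large equal clusters. Lemma~\ref{lem:limit}(a) gives a binary $A$, with $D_{\max}$ arbitrarily close to $1/(k+2)\le1/6$, on which another clustering has strictly smaller disagreement than $\C^*$. Both conditions in \eqref{eq:JS} then hold strictly, yet $K^*$ does not minimize \eqref{eq:pen} for any $\lambda$. Four clusters of $120$ nodes, with $D_{\max}=0.175$, are a concrete instance. Lemma~\ref{lem:limit}(a) also lowers the impossibility bound of \cite[Lemma 1]{JS} for equal clusters from $2/(k+5)$ to at most $1/(k+2)$.

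\subsection{Comparison to Trace-Norm Clustering}
The worst-case guarantee of \cite{JCSX}, as quoted in \cite{JS}, requires $D_{\max}\le n_{\min}/(4n)$; its noise parameter is defined slightly differently. This bound is at most $1/(4k)$, and it tends to zero with the relative size of the smallest cluster. The bound of Theorem~\ref{thm:main} is larger for every $k\ge2$ and all sizes. For equal clusters the ratio tends to $4$ as $k$ grows.

\section{Tighter Relaxations}\label{sec:tighter}
Lemma~\ref{lem:limit} leaves room for a tighter relaxation to reach $1/(r+2)$. Let $\mathcal S$ be the polytope of symmetric matrices with unit diagonal and entries in $[0,1]$ that satisfy
\begin{align}
K_{wv}+K_{wv'}-K_{vv'}&\le1,\label{eq:tri}\\
K_{wu}+K_{wv}+K_{wv'}-K_{uv}-K_{uv'}-K_{vv'}&\le1\label{eq:claw}
\end{align}
for all nodes $u,v,v',w$, not necessarily distinct. These are the two smallest families of $2$-partition inequalities \cite{GW}. Valid matrices satisfy them: if $h$ of the other nodes, counted with multiplicity, lie in the cluster of $w$, then the left side is at most $h-\binom h2\le1$. Consider the linear program
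\begin{equation}\label{eq:lp}
\min_K\ f(K)\quad\text{s.t.}\quad K\in\mathcal S.
\end{equation}

\begin{theorem}\label{thm:lp}
Let $A$ be an affinity matrix, binary or not, with
\[
D_{\max}<\min\Big\{\frac14,\ \frac1{r+2}\Big\}.
\]
Then \eqref{eq:lp} recovers $\C^*$. Consequently so do the combinatorial program \eqref{eq:comb} and the max-norm relaxation \eqref{eq:con} with the added constraint $K\in\mathcal S$.
\end{theorem}

By Lemma~\ref{lem:limit}(a), this bound is exactly optimal when $r$ is an integer or $r\le2$. For other $r$, its denominator is within $1$ of optimal. In particular, for $k\ge2$ equal clusters the threshold of both \eqref{eq:comb} and \eqref{eq:lp} is exactly $1/(k+2)$.

Here unequal sizes help. If each cluster is at least twice as large as the previous one, then $\sum_{i<j}n_i<n_j$ for every $j$, which gives $r<3$. Program \eqref{eq:lp} then tolerates $D_{\max}=1/5$ for any number of clusters. By Lemma~\ref{lem:limit}(b), the completely positive relaxation, which is the tightest one in \cite{JS}, can still fail at $1/(k+2)$.

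\newpage
\appendix

\section{Proof of Lemma~\ref{lem:limit}}
In all the proofs, $\sumin$ and $\sumout$ range over the ordered pairs $(u,v)$ in the same true cluster and in different true clusters, respectively. If $K$ has entries in $[0,1]$, then
\begin{equation}\label{eq:excess}
f(K)-f(K^*)=\sumin(1-2B_{uv})(1-K_{uv})+\sumout(1-2B_{uv})K_{uv}.
\end{equation}

Let $q\ge3$, and fix a nonempty $J\subseteq\{1,\dots,k\}$. Split each $C_i$ with $i\in J$ into $2q$ equal groups, labeled $(p,h)\in\mathbb Z_q\times\{0,1\}$, and call $p$ the color of a node. Obtain $A$ from $K^*$ by two changes:
\begin{itemize}
\item Inside each of these clusters, delete all edges between the groups $(p,h)$ and $(p+1,h)$, for all $p$ and $h$.
\item Between any two of these clusters, join all pairs of nodes of equal color.
\end{itemize}
Then $D_{\max}=1/q$.

Take orthonormal coordinate vectors $e_1,\dots,e_k$ and $e'_p$ ($p\in\mathbb Z_q$), and numbers $\epsilon_i\in(0,1]$. For $u\in C_i$, let the row $R_u$ be $\sqrt{1-\epsilon_i^2}\,e_i+\epsilon_ie'_p$ if $i\in J$ and $u$ has color $p$, and let it be $e_i$ if $i\notin J$. The matrix $K=RR^T$ differs from $K^*$ in two ways. Pairs of different colors in $C_i$ have entry $1-\epsilon_i^2$, and pairs of equal color in $C_i\times C_j$, $i\neq j$, have entry $\epsilon_i\epsilon_j$. By \eqref{eq:excess},
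\begin{align*}
f(K)-f(K^*)&=\Big(1-\frac3q\Big)\sum_{i\in J}\epsilon_i^2n_i^2-\frac1q\sum_{i\ne j\in J}\epsilon_i\epsilon_jn_in_j\\
&=\frac1q\Big[(q-2)\sum_{i\in J}(\epsilon_in_i)^2-\Big(\sum_{i\in J}\epsilon_in_i\Big)^2\Big].
\end{align*}

For (b), take $J=\{1,\dots,k\}$ and $\epsilon_i=1/n_i$. The bracket is $(q-2)k-k^2=0$.

For (a) with $r\ge2$, take $J$ attaining \eqref{eq:r} and $\epsilon_i=1$. Then $K$ is valid, and the bracket is $(\lfloor r\rfloor-r)\sum_{i\in J}n_i^2\le0$.

For (a) with $r<2$ we have $q=4$ and use a different graph. Split $C_1$ into four equal groups $G_1,\dots,G_4$. Starting from $K^*$, delete the edges between $G_1$ and $G_3$ and those between $G_2$ and $G_4$. Then $D_{\max}=1/4$, and splitting $C_1$ into $G_1\cup G_2$ and $G_3\cup G_4$ leaves the disagreement unchanged.

In every case some pair inside a true cluster has $A_{uv}=1$ and $K_{uv}<1$. Deleting this edge strictly decreases \eqref{eq:excess}, and raises $D_{\max}$ by at most $1/n_{\min}$. \qed

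\section{Proof of Theorem~\ref{thm:main}}
We first reduce the theorem to an inequality on the max-norm ball. We then bound the pairs inside clusters and the pairs between clusters separately, which gives the denominator $k+4$. Finally we couple the two bounds to obtain $k+2+16/k$.

\subsection{Notation}
Fix $D$ with $D_{\max}<D<1/\theta_k$. When treating \eqref{eq:pen}, take $D$ close enough to $D_{\max}$ that $\theta_kD\Lambda<\lambda$. Put
\[
m=k-1,\qquad\delta=D+\frac{D^2}2,\qquad\kappa=\frac12-D-\delta,\qquad\eta=1-\theta_kD.
\]
Then $0<\eta<1$. Since $D<1/5$, we have $0<\kappa\le1-2\delta$. Since $D<1/(k+2)$, we have $\delta\le D/(1-D)\le1/(k+1)$, and so
\begin{equation}\label{eq:delta}
\frac1{1-\delta}\le\frac{k+1}k.
\end{equation}

\subsubsection{Objective Notation}
Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. For any real matrix $K$, define
\begin{align*}
L&=\sumin(1-K_{uv}),& I&=\sumin(1-2B_{uv})(1-K_{uv}),\\
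N&=\sumout\big((1-B_{uv})K_{uv}^++K_{uv}^-\big),& g&=\sumout\big((2B_{uv}-1)K_{uv}^+-K_{uv}^-\big),
\end{align*}
and let $\Delta(K)=I-g$. Thus $I$ measures the loss inside the clusters and $g$ the gain between them. Note that
\begin{equation}\label{eq:mass}
\sumout|K_{uv}|=g+2N,\qquad 0\le\sumout K_{uv}^-\le N.
\end{equation}

\subsubsection{Block Notation}
Let $\E_{ij}$ denote the average over $u\in C_i$ and $v\in C_j$. A block of a matrix, indexed by $C_i\times C_j$, is \emph{$\gamma$-light} if it is nonnegative and all its row and column averages are at most $\gamma$. Every block of $B$ is $D$-light. For a block $M$, let $\widetilde M_{uv}$ be $M_{uv}$, minus the average of row $u$, minus the average of column $v$, plus the average of the whole block.

For families of vectors $a=(a_u)_{u\in\V}$ and $b=(b_u)_{u\in\V}$, and an $n\times n$ matrix $M$, define
\[
\ip ab=\sum_i\frac1{n_i}\sum_{u\in C_i}a_u\cdot b_u,\qquad
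(T_Mb)_u=\sum_j\frac1{n_j}\sum_{v\in C_j}M_{uv}b_v,
\]
and $\|a\|^2=\ip aa$. Then $\ip a{T_Mb}=\sum_{i,j}\E_{ij}[M_{uv}\,a_u\cdot b_v]$. Suppose that all blocks of $M$ are $\gamma$-light, and that at most $h$ of them are nonzero in each block row and block column. The Cauchy--Schwarz inequality with weights $M_{uv}/(n_in_j)$ gives
\begin{equation}\label{eq:schur}
|\ip a{T_Mb}|\le h\gamma\,\|a\|\,\|b\|.
\end{equation}

Let $F$ be obtained from $B$ by setting the off-diagonal blocks to zero, and then increasing the diagonal entries until every row of every diagonal block has average exactly $D$. The matrix $F$ is symmetric, so $T_F$ is self-adjoint. By \eqref{eq:schur}, its operator norm is at most $D$.

\subsection{Sufficient Optimality Condition}
\begin{lemma}\label{lem:suff}
Suppose that every $K\ne K^*$ with $\|K\|_{\max}\le1$ satisfies
\begin{equation}\label{eq:goal}
\Delta(K)\ge\eta L\qquad\text{and}\qquad\Delta(K)>0.
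\end{equation}
Then \eqref{eq:con} recovers $\C^*$, and so does \eqref{eq:pen} for $(1-\eta)\Lambda<\lambda<\Lambda$.
\end{lemma}

\begin{proof}
Inside the clusters use $|1-z|=1-z+2(z-1)^+$ and $|z|\ge z$. Between the clusters use $|1-z|\ge1-z$. For every real matrix $K$ this gives
\begin{equation}\label{eq:lower}
f(K)-f(K^*)\ge\Delta(K)+2\sumin A_{uv}(K_{uv}-1)^+.
\end{equation}
The claim for \eqref{eq:con} follows.

For \eqref{eq:pen}, write $K=\tau K'$ with $\tau\ge0$ and $\|K'\|_{\max}=1$. Since $\Lambda=\sumin(1-2B_{uv})$, we have $\Delta(K)=(1-\tau)\Lambda+\tau\Delta(K')$. By \eqref{eq:lower}, the penalized objective at $K$ exceeds its value at $K^*$ by at least
\begin{equation}\label{eq:penexcess}
(1-\tau)(\Lambda-\lambda)+\tau\Delta(K')+2\sumin A_{uv}(K_{uv}-1)^+.
\end{equation}
If $\tau\le1$, this is positive unless $\tau=1$ and $K'=K^*$.

Let $\tau>1$. The first inequality in \eqref{eq:goal}, which is trivial at $K^*$, gives $\tau\Delta(K')\ge\eta\sumin(\tau-K_{uv})$. Since $K_{uv}\le\tau$,
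\[
\eta(\tau-K_{uv})+2A_{uv}(K_{uv}-1)^+\ge\eta A_{uv}(\tau-1).
\]
Also $\sumin A_{uv}\ge\Lambda$. Hence \eqref{eq:penexcess} is at least $(\tau-1)(\lambda-\Lambda+\eta\Lambda)>0$.
\end{proof}

\subsection{Rescaled Factorization}
From now on fix $K$ with $\|K\|_{\max}\le1$, and write $K_{uv}=x_u\cdot y_v$ with $|x_u|,|y_v|\le1$. By adding one new coordinate for the $x_u$ and another for the $y_v$, we may assume that all are unit vectors. Let $\bar x_i$ and $\bar y_i$ be their means over $C_i$. For $u\in C_i$ put
\[
a_u=n_i(x_u-\bar x_i),\qquad b_u=n_i(y_u-\bar y_i),
\]
and let $s=\frac12(\|a\|^2+\|b\|^2)$, so that $\|a\|\|b\|\le s$. For every block $M$ on $C_i\times C_j$,
\begin{equation}\label{eq:center}
\E_{ij}[M_{uv}\,a_u\cdot b_v]=\sum_{u\in C_i,\,v\in C_j}M_{uv}(x_u-\bar x_i)\cdot(y_v-\bar y_j)=\sum_{u\in C_i,\,v\in C_j}\widetilde M_{uv}K_{uv}.
\end{equation}

\begin{lemma}[Inside the clusters]\label{lem:in}
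We have $s\le L$ and
\[
I\ge(1-2D)L+2\ip a{T_Fb}\ge(1-4D)L.
\]
\end{lemma}

\begin{proof}
Let $c_i=n_i(\bar x_i-\bar y_i)$. For $u,v\in C_i$,
\[
n_i^2(1-K_{uv})=\tfrac12n_i^2|x_u-y_v|^2=\tfrac12|a_u-b_v+c_i|^2.
\]
The families $a$ and $b$ have mean zero on each cluster, so averaging gives $L=s+\frac12\sum_i|c_i|^2$. Now average with the weights $F_{uv}$. Their row and column averages all equal $D$, so the terms linear in $c_i$ vanish again, and
\[
\sumin F_{uv}(1-K_{uv})=DL-\ip a{T_Fb}.
\]
Since $B_{uv}\le F_{uv}$ inside the clusters and $K_{uv}\le1$, we get $I\ge L-2(DL-\ip a{T_Fb})$. Finally, $|\ip a{T_Fb}|\le Ds\le DL$.
\end{proof}

\begin{lemma}[Between the clusters]\label{lem:out}
There is a matrix $W$ with entries in $[0,1]$, zero diagonal blocks and $D$-light off-diagonal blocks, such that
\[
(1-\delta)g+\kappa N\le\ip a{T_Wb}.
\]
\end{lemma}

\begin{proof}
Fix $i\ne j$. Consider the $D$-light blocks $W$ on $C_i\times C_j$ that satisfy
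\[
B_{uv}\le W_{uv}\le1\ \text{ if }K_{uv}\ge0,\qquad 0\le W_{uv}\le\tfrac12\ \text{ if }K_{uv}<0.
\]
They form a compact set, which contains the block $B_{uv}\mathbf 1[K_{uv}\ge0]$. Choose one with the largest overall average $\bar w$.

We claim that $\bar w\ge D-D^2/2$. Call a row or column deficient if its average is less than $D$. Let $\alpha$ and $\alpha'$ be the fractions of deficient rows and columns. The two roles are symmetric, so assume $\alpha\le\alpha'$. By maximality, an entry in a deficient row and a deficient column equals its upper limit, and so is at least $1/2$. Every deficient row therefore has average at least $\alpha'/2\geq\alpha/2$. Hence
\[
D-\bar w\le\alpha(D-\alpha/2)\le D^2/2.
\]

It follows that $W_{uv}-\delta\le\widetilde W_{uv}\le W_{uv}+D$, and therefore
\begin{align*}
\widetilde W_{uv}K_{uv}&\ge(B_{uv}-\delta)K^+_{uv}-\big(\tfrac12+D\big)K^-_{uv}\\
&=(1-\delta)\big((2B_{uv}-1)K_{uv}^+-K_{uv}^-\big)+(1-2\delta)(1-B_{uv})K^+_{uv}+\kappa K^-_{uv}.
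\end{align*}
Sum over all off-diagonal blocks, and use $1-2\delta\ge\kappa$ and \eqref{eq:center}.
\end{proof}

By \eqref{eq:schur}, $\ip a{T_Wb}\le mDs$. With \eqref{eq:delta} this gives $g\le kDL$. Lemma~\ref{lem:in} then yields, for every $k$,
\begin{equation}\label{eq:basic}
\Delta(K)\ge\big(1-(k+4)D\big)L.
\end{equation}

\subsection{Coupling the Two Estimates}
Half of the constant $4$ in \eqref{eq:basic} comes from allowing $\ip a{T_Fb}$ to be as negative as $-Ds$. We now show that this cannot happen when $g$ is near its upper bound. In that case, averaging along $W$ nearly exchanges $a$ and $b$. This transfers $\ip a{T_Fb}$ to pairs in different clusters, where negative entries of $K$ are penalized.

In this subsection $k\ge9$. Let $P=T_W/(mD)$, which has operator norm at most $1$ by \eqref{eq:schur}. Put $t=\ip a{Pb}$, so that $|t|\le s$.

\begin{lemma}\label{lem:couple}
We have
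\[
\ip a{T_Fb}\ge-2D\sqrt{s^2-t^2}-\frac Dm\,s-\frac{2D}m\,g-\frac{1+3D}m\,N.
\]
\end{lemma}

\begin{proof}
Let $a'=Pb$ and $b'=P^*a$, where $P^*$ is the adjoint. Then $\ip a{a'}=\ip b{b'}=t$ and $\|a'\|^2+\|b'\|^2\le2s$. Hence
\[
\|a-a'\|^2+\|b-b'\|^2\le4(s-t),\qquad\|a+a'\|^2+\|b+b'\|^2\le4(s+t).
\]
We have the identity
\[
2\ip a{T_Fb}-2\ip{a'}{T_Fb'}=\ip{a-a'}{T_F(b+b')}+\ip{a+a'}{T_F(b-b')}.
\]
By Cauchy--Schwarz, its right side is at most $4D\sqrt{s^2-t^2}$ in absolute value. Since $T_F$ is self-adjoint, $\ip{a'}{T_Fb'}=\ip a{PT_FPb}$. Thus
\begin{equation}\label{eq:transfer}
\ip a{T_Fb}\ge\ip a{PT_FPb}-2D\sqrt{s^2-t^2}.
\end{equation}

Now $PT_FP=T_Z$, where for $u\in C_i$ and $v\in C_j$,
\[
Z_{uv}=\frac1{(mD)^2}\sum_{l\notin\{i,j\}}\ \frac1{n_l^2}\sum_{w,w'\in C_l}W_{uw}F_{ww'}W_{w'v}.
\]
There are at most $m$ values of $l$. Since $W_{w'v}\le1$, the term for each $l$ is at most $D^2$. Its average over $u\in C_i$, or over $v\in C_j$, is at most $D^3$. So $0\le Z_{uv}\le1/m$, and every block of $Z$ is $(D/m)$-light. In particular,
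\[
-\frac{2D}m\le\widetilde Z_{uv}\le\frac{1+D}m.
\]
By \eqref{eq:schur}, the diagonal blocks of $Z$ contribute at least $-Ds/m$ to $\ip a{T_Zb}$. By \eqref{eq:center} and \eqref{eq:mass}, the other blocks contribute
\begin{align*}
\sumout\widetilde Z_{uv}K_{uv}&\ge-\frac{2D}m\sumout|K_{uv}|-\frac{1-D}m\sumout K^-_{uv}\\
&\ge-\frac{2D}m(g+2N)-\frac{1-D}mN.
\end{align*}
Substituting these bounds in \eqref{eq:transfer} proves the lemma.
\end{proof}

Lemmas~\ref{lem:in} and~\ref{lem:couple} give
\[
\Delta(K)\ge(1-2D)L-\frac{2D}ms-4D\sqrt{s^2-t^2}-\Big(1+\frac{4D}m\Big)g-\frac{2(1+3D)}mN.
\]
Let $\beta=(m+4D)/(1-\delta)$. Lemma~\ref{lem:out} says that $(1-\delta)g\le mDt-\kappa N$. Multiplying by $\beta/m\ge1$, we get
\[
\Big(1+\frac{4D}m\Big)g\le\beta Dt-\kappa N.
\]
As $k\ge9$, we have $m\ge8$ and $D<1/12$. Therefore
\[
\kappa\ge\frac{95}{288}>\frac5{16}\ge\frac{2(1+3D)}m,
\]
and the terms in $N$ have a nonnegative sum. By Cauchy--Schwarz, $\beta t+4\sqrt{s^2-t^2}\le s\sqrt{\beta^2+16}$. Using $s\le L$, we obtain
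\[
\Delta(K)\ge\Big[1-D\Big(2+\frac2m+\sqrt{\beta^2+16}\Big)\Big]L.
\]
By \eqref{eq:delta},
\[
\beta\le\Big(k-1+\frac4{k+1}\Big)\frac{k+1}k=k+\frac3k,
\]
so $\sqrt{\beta^2+16}\le k+11/k$. Also $2/m\le3/k$. Hence, for $k\ge9$,
\begin{equation}\label{eq:refined}
\Delta(K)\ge\Big[1-\Big(k+2+\frac{14}k\Big)D\Big]L.
\end{equation}

\subsection{Verifying the Optimality Condition}
The inequality $\Delta(K)\ge\eta L$ follows from \eqref{eq:basic} if $k\le8$, where $\theta_k=k+4$, and from \eqref{eq:refined} if $k\ge9$.

Suppose now that $\Delta(K)\le0$. Then $L=0$, so $K_{uv}=1$ inside the clusters, $I=0$ and $s=0$. Thus $g=-\Delta(K)\ge0$, while Lemma~\ref{lem:out} gives $(1-\delta)g+\kappa N\le0$. So $g=N=0$, and \eqref{eq:mass} shows that $K=K^*$. This establishes \eqref{eq:goal}, and Theorem~\ref{thm:main} follows from Lemma~\ref{lem:suff}. \qed

\section{Proof of Theorem~\ref{thm:lp}}
We show that the gain between two clusters is controlled by the normalized loss inside either one of them. We then charge each pair of clusters to the one whose normalized loss is smaller.

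\subsection{Notation}
Let $D=D_{\max}$, fix $K\in\mathcal S$, and put $d_{uv}=1-K_{uv}$. For each cluster $j$, and each pair $i\neq j$, define
\begin{align*}
L_j&=\E_{jj}[d_{uv}],& I_j&=\E_{jj}[(1-2B_{uv})d_{uv}],\\
G_{ij}&=\E_{ij}[B_{uv}K_{uv}],& N_{ij}&=\E_{ij}[(1-B_{uv})K_{uv}].
\end{align*}
The last two are nonnegative and symmetric in $i$ and $j$. By \eqref{eq:excess},
\begin{equation}\label{eq:lpexcess}
f(K)-f(K^*)=\sum_jn_j^2I_j-\sum_{i\ne j}n_in_j(G_{ij}-N_{ij}).
\end{equation}
As before, $F$ is the block-diagonal part of $B$, with its diagonal increased so that each diagonal block has all row and column averages equal to $D$. Since $d_{vv}=0$, we have $F_{vv'}d_{vv'}=B_{vv'}d_{vv'}$ inside each cluster.

\subsection{A Bound for Two Clusters}
\begin{lemma}\label{lem:pair}
For all $j$ we have $I_j\ge(1-4D)L_j$. For all $i\ne j$,
\[
(1-3D)G_{ij}\le DI_j+DN_{ij}.
\]
\end{lemma}

\begin{proof}
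Let $v,v',w$ be independent and uniform in $C_j$. Put $\sigma=d_{vw}+d_{v'w}-d_{vv'}$, which is nonnegative by \eqref{eq:tri}. Let
\[
S=\E[F_{vv'}\sigma]=2DL_j-\E[B_{vv'}d_{vv'}]\ge0.
\]
Then
\begin{equation}\label{eq:Ij}
I_j=(1-4D)L_j+2S,
\end{equation}
which proves the first claim.

Let $u$ be uniform in $C_i$, independently of $v,v',w$. By \eqref{eq:tri}, $d_{vw}\ge K_{uv}-K_{uw}$. Multiply by $B_{uv}(1-B_{uw})$ and take expectations. This weight has average at most $D$ over $u$. Its average over $w$ is at least $(1-D)B_{uv}$, and its average over $v$ is at most $D(1-B_{uw})$. Hence
\begin{equation}\label{eq:fromtri}
DL_j\ge(1-D)G_{ij}-DN_{ij}.
\end{equation}

By \eqref{eq:claw}, $\sigma\ge K_{uw}-K_{uv}-K_{uv'}$. Multiply this by the weight
\[
\omega=F_{vv'}B_{uw}(1-B_{uv})(1-B_{uv'})\ge0.
\]
Averaging over $u$ first gives $\E[\omega\sigma]\le DS$. For fixed $u$,
\[
\E_{v,v'}\big[F_{vv'}(1-B_{uv})(1-B_{uv'})\big]\ge\E_{v,v'}\big[F_{vv'}(1-B_{uv}-B_{uv'})\big]\ge D(1-2D),
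\]
so $\E[\omega K_{uw}]\ge D(1-2D)G_{ij}$. Averaging over $v'$ and $w$ first gives $\E[\omega K_{uv}]\le D^2N_{ij}$, and the same bound holds for $\E[\omega K_{uv'}]$. Hence
\begin{equation}\label{eq:fromclaw}
DS\ge D(1-2D)G_{ij}-2D^2N_{ij}.
\end{equation}

Multiply \eqref{eq:Ij} by $D$ and substitute \eqref{eq:fromtri} and \eqref{eq:fromclaw}, using $1-4D>0$. The coefficient of $G_{ij}$ is $(1-4D)(1-D)+2D(1-2D)=1-3D$. The coefficient of $N_{ij}$ is $-(1-4D)D-4D^2=-D$. This is the second claim.
\end{proof}

\subsection{Summing over Pairs of Clusters}
Lemma~\ref{lem:pair} also holds with $i$ and $j$ exchanged, so
\[
G_{ij}-N_{ij}\le\frac D{1-3D}\min\{I_i,I_j\}-\frac{1-4D}{1-3D}N_{ij}.
\]
All the $I_j$ are nonnegative. Let $J_z=\{j:I_j>z\}$. By the definition \eqref{eq:r} of $r$,
\begin{align*}
\sum_{i\ne j}n_in_j\min\{I_i,I_j\}&=\int_0^\infty\sum_{i\ne j\in J_z}n_in_j\,dz\\
&\le(r-1)\int_0^\infty\sum_{j\in J_z}n_j^2\,dz=(r-1)\sum_jn_j^2I_j.
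\end{align*}
Substituting in \eqref{eq:lpexcess} gives
\[
f(K)-f(K^*)\ge\frac{1-(r+2)D}{1-3D}\sum_jn_j^2I_j+\frac{1-4D}{1-3D}\sum_{i\ne j}n_in_jN_{ij}.
\]
Both coefficients are positive by hypothesis. If $f(K)\le f(K^*)$, then all $I_j$ and $N_{ij}$ vanish. By Lemma~\ref{lem:pair}, so do all $L_j$ and $G_{ij}$. Thus $K$ equals $1$ inside the clusters and $0$ between them, that is, $K=K^*$.

This proves that \eqref{eq:lp} recovers $\C^*$. The other two programs in the theorem minimize $f$ over subsets of $\mathcal S$ that contain $K^*$, so they recover $\C^*$ as well. \qed

\end{document}
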